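# RepRefine: The Optimal Length of Random Exploration in Multi-Task Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representation shared by several bandit tasks is often estimated in an initial phase of random exploration. This paper asks how long that phase must be when the later action sets are arbitrary and adaptively chosen. We consider $T$ concurrent tasks in dimension $d$ with a well-conditioned reward matrix of rank $r$, run for $N_1$ exploration rounds and $N$ online rounds. The guarantee for RepUCB, due to Lin and Moothedath, requires $N_1$ to grow like $N/T$ and gives regret $\widetilde O(T\sqrt{drN})$ at unit noise. We determine the minimax regret as a function of all five parameters, up to logarithmic factors, for $rd^{3/2}\log(eT)\le N_1\le N$. With enough tasks and a long horizon, the regret $\widetilde O(Tr\sqrt N)$ of a learner who knows the representation becomes attainable at $N_1\asymp\sqrt{d^3N/T}$, and no earlier. Our algorithm, RepRefine, uses only linear algebra and concave maximization. We also show that exploration can be omitted entirely, with no conditioning assumption, once $T\ge d^3N/r$.

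## 1. Introduction

Related bandit tasks often have reward parameters in a common $r$-dimensional subspace of $\mathbb R^d$. If this subspace is known, $T$ tasks can be run for $N$ rounds with regret $\widetilde O(Tr\sqrt N)$, whatever action sets they are offered [2]. We call this the *oracle rate*.

When the subspace is unknown, RepUCB [1] explores at random for $N_1$ rounds and computes a spectral estimate of it. The estimate then stays fixed for $N$ online rounds with unrestricted action sets. The analysis requires
$$N_1T>C\mu^2\kappa^2L^2\,dN\,(r\kappa^2+\mathrm{NSR}),$$
where $\mu$, $\kappa$, $L$ and $\mathrm{NSR}$ are the incoherence, condition number, feature bound and noise-to-signal ratio. For a fixed number of tasks, exploration therefore takes a fixed fraction of the horizon. For well-conditioned parameters and noise of unit size, the resulting regret bound is $\widetilde O(T\sqrt{drN})$.

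This paper asks what such an exploration phase is worth to the best possible algorithm. How does the optimal regret depend on $N_1$, and how many rounds are needed to reach the oracle rate?

**Contributions:** We prove that, for $rd^{3/2}\log(eT)\le N_1\le N$, the minimax regret of the online phase is
$$\widetilde\Theta\Big(Tr\sqrt N+d\sqrt{rNT}+\min\Big\{T\sqrt{drN},\ \frac{rd^{3/2}N\sqrt T}{N_1}\Big\}\Big).\tag{1}$$
The term containing $N_1$ comes from the product of two errors left by exploration, one in the representation and one in the task coefficients. RepRefine attains it by correcting the representation online (Theorem 3.5). No algorithm can avoid it, even under standard Gaussian noise (Theorem 4.2).

We also give an algorithm with regret $\widetilde O(Tr\sqrt N+(drNT)^{3/4})$ that needs neither exploration nor conditioning, and we show that the exponent $3/4$ of $NT$ is necessary (Theorem 5.1). Together, the two algorithms attain the oracle rate whenever $T\ge d^2/r$ and $(1+N_1)^2T\ge d^3N$. The results are theoretical, and we report no simulations.

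**Related Work:** For arbitrary action sets, Hu et al. [3] obtain regret $\widetilde O(T\sqrt{drN}+d\sqrt{rNT})$ with a computationally inefficient algorithm. They also prove the first two terms of (1) as a lower bound when there is no exploration phase. To our knowledge, their upper bound is the best known for adaptive action sets, with or without exploration.

Better rates are known for special action sets. Improving on [4], Yang et al. [5] attain the first two terms of (1) on the unit ball after $d\sqrt{rN/T}$ exploration rounds, using the curvature of the ball. The works [6, 7] assume stochastic contexts, and [8] treats sequential tasks on ellipsoids.

We borrow several ideas. The product of two estimation errors and the two-level ridge penalty appear in the bilinear bandit algorithm of Jun et al. [9]. In our problem, one joint confidence set has squared radius of order $rT$, and the usual analysis again gives $T\sqrt{drN}$. We avoid this loss by combining two log-determinant barriers of the kind introduced by Foster et al. [10]. The split-sample spectral estimator follows [11], and using action randomization to separate a parameter from a nuisance follows [12]. Section 5 rewards prediction error, as in [13], and uses a variance bonus as in [14].

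## 2. Problem Formulation and Notations

**Notations:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, and $A^+$ for the pseudoinverse. A basis matrix $B\in\mathbb R^{d\times r}$ has orthonormal columns. For such $B$, let
$$P_B=BB^\top,\qquad \Lambda_B=P_B+\tfrac Nr(I-P_B).$$
We set $\ell=\log(eN)$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\log(dNT)$.

**Problem Setting:** Action $x$ in task $t\in[T]$ gives reward $y=x^\top\theta_t^\star+\eta$. During exploration, each task plays $N_1$ independent actions from a fixed distribution on the unit sphere with $\mathbb E\,xx^\top=I/d$.

In online round $n\in[N]$, an adversary offers each task a finite nonempty subset $\mathcal X_{n,t}$ of the unit ball. These sets may depend on $\Theta^\star=[\theta_1^\star\cdots\theta_T^\star]$, on all earlier actions and rewards, and on private randomness. The learner selects $x_{n,t}\in\mathcal X_{n,t}$ for all tasks and then observes the rewards $y_{n,t}$. Its regret is
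$$\mathcal R=\sum_{n=1}^N\sum_{t=1}^T\max_{x\in\mathcal X_{n,t}}(x-x_{n,t})^\top\theta_t^\star .$$
Charging for exploration would add at most $2N_1T$.

**Assumption 2.1.** All $\theta_t^\star$ lie in the column space of a basis matrix $B^\star$, and $\|\theta_t^\star\|\le1$.

**Assumption 2.2.** The noise variables are centered and $1$-sub-Gaussian. They are independent of one another, of the exploration actions, and of the private randomness of both players.

**Assumption 2.3.** The $r$ largest eigenvalues of $\Gamma=\Theta^\star\Theta^{\star\top}/T$ lie in $[1/(16r),16/r]$.

In the terms of [1], we assume $\kappa,\mu=O(1)$ and $\mathrm{NSR}=O(r)$. Any larger constant can replace $16$. Throughout, $2\le r\le d/8$, $T\ge d$ and $N\ge d^2$. We denote the minimax value of $\mathbb E\mathcal R$ under these assumptions by $\mathcal R^\star(N_1)$. It is nonincreasing in $N_1$, since the learner can discard data.

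## 3. RepRefine: Online Correction of the Learned Representation

The algorithm has two steps. First, it estimates a representation $\widehat B$ and coefficients $\widehat w_t$. The part of $\theta_t^\star$ missed by $\widehat B$ is then close to $\Delta^\star\widehat w_t$, for a single matrix $\Delta^\star\in\mathbb R^{d\times r}$. Second, it learns $\Delta^\star$ from the online data of all tasks. We identify $d\times r$ matrices with vectors in $\mathbb R^{dr}$.

**Algorithm 1 (RepRefine).** The parameters are $N_1\ge3$ and $\gamma>0$.

1. Split each task's exploration data into three parts of size $m=\lfloor N_1/3\rfloor$. From part $i$, compute $\widetilde\theta_t^{(i)}=\frac dm\sum xy$.
2. Let $\widehat B$ hold the top $r$ left singular vectors of $\widehat\Gamma=\frac1T\sum_t\widetilde\theta_t^{(1)}\widetilde\theta_t^{(2)\top}$. Let $\widehat w_t$ be the projection of $\widehat B^\top\widetilde\theta_t^{(3)}$ onto the unit ball. Set $\Lambda=\Lambda_{\widehat B}$, $\widehat\Delta_0=0$ and $V_0=I_{dr}$.
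3. In round $n$, define for each task the affine map
$$\theta_{n,t}(\Delta)=\Big(\Lambda+\sum_{i<n}x_{i,t}x_{i,t}^\top\Big)^{-1}\Big(\Lambda\Delta\widehat w_t+\sum_{i<n}x_{i,t}y_{i,t}\Big)=\theta_{n,t}(0)+F_{n,t}\Delta .$$
4. On $\mathcal X_{n,t}$, put $f(x)=x^\top\theta_{n,t}(\widehat\Delta_{n-1})$ and $g=\max f-f$. Choose a distribution $\pi$ on $\mathcal X_{n,t}$ maximizing
$$\log\det(Q+\Lambda/N)+\tfrac rd\log\det Q-\gamma\,\mathbb E_\pi g,\qquad Q=\mathbb E_\pi xx^\top,$$
where the second determinant is taken on the span of $\mathcal X_{n,t}$. Draw $x_{n,t}\sim\pi$, independently across tasks.
5. Let $Q_{n,t}$ be the resulting $Q$, and let $\Pi$ be the projector onto that span. Set
$$K_{n,t}=\big[\Pi(Q_{n,t}+\Lambda/N)^{-1}\Pi+\tfrac rdQ_{n,t}^+\big]^+ .$$
6. After observing the rewards, compute
$$H_n=\frac1T\sum_tF_{n,t}^\top K_{n,t}F_{n,t},\qquad b_n=\frac1T\sum_tF_{n,t}^\top K_{n,t}\big(Q_{n,t}^+x_{n,t}y_{n,t}-\theta_{n,t}(0)\big).$$
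Update $V_n=V_{n-1}+H_n$ and $\widehat\Delta_n=V_n^{-1}(V_{n-1}\widehat\Delta_{n-1}+b_n)$.

### 3.1. Construction of the Estimates

Write $\widehat P=P_{\widehat B}$ and $P^\star=P_{B^\star}$, and define
$$\Delta^\star=(I-\widehat P)P^\star\widehat B,\qquad \zeta_t=(I-\widehat P)\theta_t^\star-\Delta^\star\widehat w_t .$$

**Lemma 3.1.** *There is a deterministic $\rho=\widetilde O\big(rd^{3/2}/(N_1\sqrt T)\big)$, depending only on $d,r,T,N_1$, such that $\mathbb E\|\zeta_t\|^2\le\rho^2$ for all $t$.*

*Proof.* Each $\widetilde\theta_t^{(i)}$ has mean $\theta_t^\star$ and covariance at most $\nu I$, where $\nu=2d/m$. The matrices $S_t=\widetilde\theta_t^{(1)}\widetilde\theta_t^{(2)\top}-\theta_t^\star\theta_t^{\star\top}$ are independent and centered. The matrix moment inequality [15, Theorem A.1], after symmetrization and dilation, gives
$$\Big(\mathbb E\Big\|\sum_tS_t\Big\|^4\Big)^{1/4}\le C\log(2d)\Big(\sqrt v+\big(\mathbb E\max_t\|S_t\|^4\big)^{1/4}\Big),$$
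where $v=\max\{\|\sum_t\mathbb ES_tS_t^\top\|,\|\sum_t\mathbb ES_t^\top S_t\|\}$.

Both $\mathbb ES_tS_t^\top$ and $\mathbb ES_t^\top S_t$ are at most $\nu d\,\theta_t^\star\theta_t^{\star\top}+\nu(1+\nu d)I$. Hence $v\le CT(\nu d/r+\nu^2d)$. By symmetrization and the Khintchine–Kahane inequality, $\|\widetilde\theta_t^{(i)}-\theta_t^\star\|$ has $L^p$ norm at most $Cp\sqrt{\nu d}$ for $p\ge2$. Taking $p=4+\log T$ bounds the term containing the maximum by $\widetilde O(\sqrt{\nu d}+\nu d)$.

Let $\delta=\|(I-\widehat P)P^\star\|$. Since $\Gamma$ has rank $r$, we have $\|(I-\widehat P)\widehat\Gamma\|\le\|\widehat\Gamma-\Gamma\|$. Thus $\|(I-\widehat P)\Gamma\|\le2\|\widehat\Gamma-\Gamma\|$, and $\delta\le32r\|\widehat\Gamma-\Gamma\|$. Put $a=\nu r$. Using $T\ge d$, we obtain
$$(\mathbb E\delta^4)^{1/2}=\widetilde O\big((a+a^2)d/T\big).$$

Now let $u_t=\widehat B^\top\theta_t^\star-\widehat w_t$. Sample splitting gives $\mathbb E[\|u_t\|^2\mid\widehat B]\le\min\{4,a\}$. Because $\theta_t^\star=P^\star\theta_t^\star$,
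$$\zeta_t=\Delta^\star u_t+(I-\widehat P)P^\star(I-\widehat P)\theta_t^\star,\qquad\text{so}\qquad\|\zeta_t\|\le\delta\|u_t\|+\delta^2 .$$
If $a\ge1$, then $\mathbb E\|\zeta_t\|^2\le9\,\mathbb E\delta^2=\widetilde O(a^2d/T)$. If $a<1$, then $\mathbb E\|\zeta_t\|^2\le2a\,\mathbb E\delta^2+2\,\mathbb E\delta^4=\widetilde O(a^2d/T)$. Finally, $a\le10rd/N_1$. ∎

The next lemma serves both for the individual tasks and for the shared correction.

**Lemma 3.2.** *Let $(\mathcal F_n)$ be a filtration, and let $V_0\succ0$, $z_0$ and $z^\star$ be $\mathcal F_1$-measurable. Let $\mathcal L_n(z)=z^\top H_nz-2\bar b_n^\top z+c_n$ be nonnegative $\mathcal F_n$-measurable quadratics. Suppose that $b_n$ is $\mathcal F_{n+1}$-measurable and, given $\mathcal F_n$, has mean $\bar b_n$ and covariance at most $\tau H_n$. Set*
$$V_n=V_{n-1}+H_n,\qquad z_n=V_n^{-1}(V_{n-1}z_{n-1}+b_n).$$
*Call round $n$ regular if $H_n\preceq V_{n-1}$. Then, for every $j$,*
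$$\mathbb E\|z_j-z^\star\|_{V_j}^2+\frac12\,\mathbb E\sum_{\substack{n\le j\\ \text{regular}}}\mathcal L_n(z_{n-1})\le\mathbb E\Big[\|z_0-z^\star\|_{V_0}^2+\sum_{n\le j}\mathcal L_n(z^\star)+\tau\log\frac{\det V_j}{\det V_0}\Big].$$

*Proof.* Put $v=z_{n-1}-z^\star$ and $\beta=H_nz^\star-\bar b_n$. Then $V_n(z_n-z^\star)=V_{n-1}v-\beta+(b_n-\bar b_n)$, so
$$\mathbb E\big[\|z_n-z^\star\|_{V_n}^2\mid\mathcal F_n\big]\le\|V_{n-1}v-\beta\|_{V_n^{-1}}^2+\tau\operatorname{tr}(V_n^{-1}H_n).$$
The trace is at most $\log(\det V_n/\det V_{n-1})$. The identity $\|w\|^2_{V^{-1}}=\max_z\{2z^\top w-\|z\|_V^2\}$ shows that the first term on the right equals
$$\|v\|_{V_{n-1}}^2+\mathcal L_n(z^\star)-\min_z\big\{\|z-v\|_{V_{n-1}}^2+\mathcal L_n(z^\star+z)\big\}.$$
The minimum is nonnegative. In a regular round it is at least $\frac12\mathcal L_n(z_{n-1})$, because $\mathcal L_n(z^\star+v)\le2\mathcal L_n(z^\star+z)+2\|z-v\|_{H_n}^2$. Summing over $n$ completes the proof. ∎

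**Lemma 3.3.** *Fix a basis matrix $B$ and a vector $\theta^0$ before the online phase.*

*(a) If $Q\succeq0$ and $\operatorname{tr}Q\le1$, then*
$$\operatorname{tr}\big(Q(Q+\Lambda_B/N)^{-1}\big)\le2r,\qquad\log\frac{\det(\Lambda_B+NQ)}{\det\Lambda_B}\le2r\ell.$$

*(b) Let $e_n$ be the error of the ridge estimate of $\theta_t^\star$ from the online rounds before $n$, with penalty $\|\theta-\theta^0\|_{\Lambda_B}^2$. Put $\mathcal E=\mathbb E\|\theta^0-\theta_t^\star\|_{\Lambda_B}^2+2r\ell$. Under any policy,*
$$\max_{n\le N}\mathbb E\|e_n\|_{\Lambda_B}^2\le\mathcal E,\qquad\mathbb E\sum_{n\le N}(x_{n,t}^\top e_n)^2\le2\mathcal E.$$

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of
$$NQ^{1/2}\Lambda_B^{-1}Q^{1/2}=NQ^{1/2}P_BQ^{1/2}+rQ^{1/2}(I-P_B)Q^{1/2}.$$
They are at most $N$. The first summand has rank at most $r$ and the second has trace at most $r$, so $\sum_{i>r}\lambda_i\le r$ by Weyl's inequality. The two quantities in (a) equal $\sum_i\lambda_i/(1+\lambda_i)$ and $\sum_i\log(1+\lambda_i)$, which proves (a).

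For (b), include the current action in $\mathcal F_n$. Apply Lemma 3.2 with $\mathcal L_n(z)=(x_{n,t}^\top(z-\theta_t^\star))^2$, $b_n=x_{n,t}y_{n,t}$, $\tau=1$, $z_0=\theta^0$ and $V_0=\Lambda_B$. Every round is regular because $\Lambda_B\succeq I$. ∎

### 3.2. Regret Analysis

Given predicted rewards $f$ on an action set, let $g=\max f-f$ and $u(x)=f(x)-x^\top\theta_t^\star$. If $x^\star$ is an optimal action, the expected regret of a distribution $\pi$ equals
$$\mathbb E_\pi g+\mathbb E_\pi u-u(x^\star)-g(x^\star).\tag2$$
We control this expression by the barrier argument of [10].

**Lemma 3.4.** *Take feature maps $z_i$, weights $a_i>0$, and matrices $R_i$ that are positive definite or zero. Let $\pi$ maximize*
$$\sum_ia_i\log\det M_i-\gamma\,\mathbb E_\pi g,\qquad M_i=R_i+\mathbb E_\pi z_iz_i^\top,$$
*with the determinant taken on the span of the features when $R_i=0$. Put $\omega(x)=\sum_ia_i\|z_i(x)\|_{M_i^+}^2$, and suppose that $\mathbb E_\pi\omega\le k$. Then, for every action $x$ and every $G\ge0$,*
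$$\mathbb E_\pi g\le k/\gamma,\qquad\sqrt{\omega(x)G}-g(x)\le k/\gamma+\gamma G/4 .$$

*Proof.* The derivative of the objective toward the point mass at $x$ is nonpositive. Hence $\omega(x)-\gamma g(x)\le k-\gamma\,\mathbb E_\pi g$. An action with $g(x)=0$ gives the first claim. We also get $\omega\le k+\gamma g$, and the second claim follows from $\sqrt{\omega G}\le\omega/\gamma+\gamma G/4$. ∎

**Theorem 3.5.** *Suppose Assumptions 2.1–2.3 hold and $N_1\ge3$. Let $S=r\ell+d^2\ell/T+N\rho^2/r$ and $\gamma=\sqrt{rN/S}$. Then RepRefine satisfies*
$$\mathbb E\mathcal R=\widetilde O\Big(Tr\sqrt N+d\sqrt{rNT}+\frac{rd^{3/2}N\sqrt T}{N_1}\Big).$$

*Proof.* We first consider one task in one round and drop the indices. Step 4 is an instance of Lemma 3.4, with
$$\omega(x)=x^\top\big[(Q+\Lambda/N)^{-1}+\tfrac rdQ^+\big]x.$$
Lemma 3.3(a) gives $\mathbb E_\pi\omega\le3r$. The range of $Q$ is the span of $\mathcal X$, and
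$$\|e\|_K^2=\max_{x\in\operatorname{span}\mathcal X}\{2x^\top e-\omega(x)\}.$$
Consequently, for all $x\in\mathcal X$ and $e\in\mathbb R^d$,
$$(x^\top e)^2\le\omega(x)\|e\|_K^2,\qquad K\preceq Q+\Lambda/N,\qquad K\preceq\tfrac drQ.\tag3$$

Take $e=\theta_{n,t}(\widehat\Delta_{n-1})-\theta_t^\star$, so that $u(x)=x^\top e$. By (3),
$$\mathbb E_\pi u\le\sqrt{3r}\,\|e\|_K\le3r/\gamma+\gamma\|e\|_K^2/4.$$
Lemma 3.4 bounds the other terms in (2). The conditional expected regret of round $n$, averaged over tasks, is therefore at most
$$\frac{9r}\gamma+\frac\gamma2\mathcal L_n(\widehat\Delta_{n-1}),\qquad\text{where}\quad\mathcal L_n(\Delta)=\frac1T\sum_t\|\theta_{n,t}(\Delta)-\theta_t^\star\|_{K_{n,t}}^2.\tag4$$

We apply Lemma 3.2 to these losses. Here $\mathcal F_n$ contains the past and the current action sets, but not the current actions. Given $\mathcal F_n$, the vector $KQ^+xy$ has mean $K\theta_t^\star$. By the last inequality in (3), its covariance is at most $2KQ^+K\preceq(2d/r)K$. These vectors are conditionally independent across tasks. Thus $b_n$ has the required mean, and we may take $\tau=2d/(rT)$.

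Next we bound the loss of $\Delta^\star$. We have $\theta_t^\star-\Delta^\star\widehat w_t=\widehat P\theta_t^\star+\zeta_t$ and $\widehat P\zeta_t=0$. Lemma 3.1 gives $\mathbb E\|\theta_t^\star-\Delta^\star\widehat w_t\|_\Lambda^2\le1+N\rho^2/r$. The middle inequality in (3) and Lemma 3.3(b) now yield
$$\mathbb E\sum_n\mathcal L_n(\Delta^\star)\le3(1+N\rho^2/r+2r\ell).$$

Finally, $K\preceq2\Lambda$ and $\|F_{n,t}\Delta\|_\Lambda\le\|\Delta\widehat w_t\|_\Lambda\le\sqrt N\|\Delta\|_F$. So $H_n\preceq2NI$ and $\log\det V_N\le2dr\ell$. Since $\|\Delta^\star\|_F^2\le r$, Lemma 3.2 gives
$$\mathbb E\sum_{n\text{ regular}}\mathcal L_n(\widehat\Delta_{n-1})\le CS.$$
Each irregular round at least doubles $\det V_n$. There are thus at most $3dr\ell$ such rounds, and each costs at most $2$ per task. Summing (4) over the regular rounds,
$$\mathbb E\mathcal R/T\le9rN/\gamma+C\gamma S+6dr\ell\le C\big(r\sqrt{N\ell}+d\sqrt{rN\ell/T}+N\rho+dr\ell\big).$$
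The theorem follows from Lemma 3.1 and $d\le\sqrt N$. ∎

**Remark:** The analysis of RepUCB makes the representation error, which decays like $(N_1T)^{-1/2}$, smaller than $N^{-1/2}$. RepRefine needs this only for the product error $\rho$, which decays like $N_1^{-1}T^{-1/2}$. For example, if $T\ge d^3/r^2$, the choice $N_1=\lceil r\sqrt N\rceil$ attains the oracle rate for every $N\ge d^2$, even when exploration is charged.

## 4. A Matching Lower Bound

In this section the noise is standard Gaussian. We use action sets in which every action has posterior mean reward zero.

Let $v\sim\mathcal N(m,\Sigma)$ in $\mathbb R^k$, with $k\ge2$. Choose orthonormal vectors $a_1,\dots,a_{k-1}$ perpendicular to $m$, and let
$$\mathcal C(m)=\Big\{(k-1)^{-1/2}\sum_i\pm a_i\Big\}.$$
Every $z\in\mathcal C(m)$ satisfies $\mathbb E z^\top v=0$ and $|z^\top v|\le\|v-m\|$. From $a_i^\top\Sigma a_i\ge(a_i^\top\Sigma^{-1}a_i)^{-1}$ and Jensen's inequality,
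$$\mathbb E\max_{z\in\mathcal C(m)}z^\top v\ge\sqrt{\frac2\pi}\,\frac{k-1}{\sqrt{\operatorname{tr}\Sigma^{-1}}}\ge\frac{s\sqrt k}4\qquad\text{if }\operatorname{tr}\Sigma^{-1}\le\frac{2k}{s^2}.\tag5$$

**Lemma 4.1.** *Let $\Theta^\star$ be random, and let $\mathcal S$ be information, fixed before the online phase, that includes the exploration data. Let $U_{t,j}\in\mathbb R^{d\times k}$, for $j\in[M]$, be $\mathcal S$-measurable with norm at most one. Suppose that an index $J$ is uniform on $[M]$ given $\mathcal S$, and that, given $\mathcal S$ and $J$,*

- *$U_{t,i}^\top\theta_t^\star=0$ for all $t$ and all $i\ne J$;*
- *the vectors $v_t=U_{t,J}^\top\theta_t^\star$ are independent Gaussians with covariance $s^2I_k$.*

*If $s^2\le Mk/(4N)$ and $s^4\le M/(2NT)$, then there is an adversary against which every policy satisfies*
$$\mathbb E[\mathcal R\mid\mathcal S]\ge NTs\sqrt k/8,\qquad\mathbb E[\mathcal R^2\mid\mathcal S]^{1/2}\le2NTs\sqrt k.$$

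*Proof.* Condition on $\mathcal S$. Before each round, let $m_{t,j}$ be the posterior mean of $v_t$ under the hypothesis $J=j$. Offer task $t$ the union of the blocks $U_{t,j}\mathcal C(m_{t,j})$ over $j\in[M]$. These sets are functions of the observed history, so the posterior under each hypothesis remains Gaussian and independent across tasks.

Let $\mathbb P_j$ be the law of the history when $J=j$. Let $\mathbb P_0$ be its law when every online reward is pure noise. Under $\mathbb P_j$, an action in block $j$ has predictive law $\mathcal N(0,1+\varepsilon)$ with $0\le\varepsilon\le s^2$. Every other action has predictive law $\mathcal N(0,1)$. Since $\mathrm{KL}(\mathcal N(0,1)\,\|\,\mathcal N(0,1+\varepsilon))\le\varepsilon^2/4$, the chain rule gives
$$\frac1M\sum_j\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\frac{NTs^4}{4M}\le\frac18.$$
By Pinsker's inequality, the average total variation distance between $\mathbb P_0$ and $\mathbb P_j$ is at most $1/4$.

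Fix $n$ and $t$. At most $Ns^2/k\le M/4$ blocks have been played more than $k/s^2$ times by task $t$ before round $n$. Comparing with $\mathbb P_0$, block $J$ has been played at most $k/s^2$ times with probability at least $1/2$. On this event, the posterior precision of $v_t$ has trace at most $2k/s^2$, so (5) applies. The learner's conditional expected reward is zero, which proves the first claim.

The regret of one task in one round is at most $2\|v_t-m_{t,J}\|$. The second claim follows from Minkowski's inequality. ∎

**Theorem 4.2.** *If $rd^{3/2}\log(eT)\le N_1\le N$, then*
$$\mathcal R^\star(N_1)\ge c\Big(Tr\sqrt N+d\sqrt{rNT}+\min\Big\{T\sqrt{drN},\frac{rd^{3/2}N\sqrt T}{N_1}\Big\}\Big).$$

*Proof.* **The prior.** Divide the tasks into $r$ groups whose sizes differ by at most one. For tasks in group $i$, let $\bar w_t$ be half the $i$-th standard basis vector of $\mathbb R^r$. Take
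$$\theta_t^\star=(w_t,Dw_t),\qquad w_t\sim\mathcal N(\bar w_t,\sigma_w^2I_r).$$
Here $D\in\mathbb R^{(d-r)\times r}$ has $\mathcal N(0,\sigma_D^2)$ entries, and all these variables are independent. Let $W$ and $\bar W$ have columns $w_t$ and $\bar w_t$. Since $N\ge N_1\ge d(r+\log T)$ and $T\ge d$, all choices below satisfy
$$\sigma_w^2\le c_0/(r+\log T),\qquad\sigma_D^2\le c_0/d,\tag6$$
where $c_0\le1/16$ is a small constant. Consider the event
$$\Omega_0=\Big\{\max_t\|w_t-\bar w_t\|\le0.1,\quad\|W-\bar W\|\le0.1\sqrt{T/r},\quad\|D\|\le1\Big\}.$$
The three norms have expectations at most $\sigma_w(\sqrt r+\sqrt{2\log T})$, $2\sigma_w\sqrt T$ and $2\sigma_D\sqrt d$. Markov's inequality gives $\mathbb P(\Omega_0^c)\le C\sqrt{c_0}$. On $\Omega_0$, the singular values of $W$ lie between $\frac14\sqrt{T/r}$ and $\sqrt{T/r}$, and Assumptions 2.1 and 2.3 hold.

Each construction below has $\mathbb E\mathcal R\ge cX$ and $\mathbb E\mathcal R^2\le CX^2$ for some $X$, with constants independent of $c_0$. For small $c_0$, Cauchy–Schwarz gives $\mathbb E[\mathcal R\mathbf 1_{\Omega_0}]\ge cX/2$. Some admissible $\Theta^\star$ then has at least this expected regret. It suffices to treat the three terms separately.

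**The first term.** Take $\sigma_D=0$ and $\sigma_w^2=c_0r/N$. Offer the actions $(z,0)$ with $z\in\mathcal C(m)$, where $m$ is the posterior mean of $w_t$. The posterior precision has trace at most $r/\sigma_w^2+2N\le2r/\sigma_w^2$. By (5) and the bound $|z^\top v|\le\|v-m\|$, we may take $X=NT\sigma_w\sqrt r=\sqrt{c_0}\,Tr\sqrt N$.

**The second term.** Take $\sigma_w=0$ and $\sigma_D^2=c_0dr/(NT)$. Offer group $i$ the actions $(0,z)$ with $z\in\mathcal C(m)$, where $m$ is the posterior mean of column $i$ of $D$. The posterior precision of this column has trace at most $(d-r)/\sigma_D^2+NT/r\le2(d-r)/\sigma_D^2$. In the same way, we may take $X=NT\sigma_D\sqrt d=\sqrt{c_0}\,d\sqrt{rNT}$.

**The third term.** Take $\sigma_w^2=c_0d/N_1$ and $\sigma_D^2=c_0dr/(N_1T)$. By the matrix Chernoff bound [16], a task's exploration Gram matrix has norm above $8N_1/d$ with probability at most $d(e/8)^{8N_1/d}$. With probability at least $1/2$, this happens for no task. Since regret is nonnegative, we may fix exploration actions with this property.

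Let $\mathcal D$ denote the exploration data. The model is linear and Gaussian in each factor when the other is fixed. This gives two facts.

- **(i)** Given $(\mathcal D,D)$ with $\|D\|\le1$, the $w_t$ are independent Gaussians with precision at most $(\sigma_w^{-2}+16N_1/d)I\preceq2\sigma_w^{-2}I$.
- **(ii)** Given $(\mathcal D,W)$ with $\|W\|^2\le T/r$, the matrix $D$ is Gaussian with precision at most $(\sigma_D^{-2}+8N_1T/(dr))I\preceq2\sigma_D^{-2}I$.

The adversary now hides $D$ among samples from its posterior. Let $M_0=\lfloor d/(4r)\rfloor$, draw $J$ uniformly from $[M_0]$, and put $D_J=D$. For $j\ne J$, draw $D_j$ independently from the law of $D$ given $\mathcal D$. Then $J$ is independent of $\mathcal S_0=(\mathcal D,D_1,\dots,D_{M_0})$.

Let $\Pi_j$ project onto the orthogonal complement of the columns of all $D_i$ with $i\ne j$. Its rank is at least $d-M_0r\ge3d/4$. Put $Y_j=\Pi_jD_j$, and call $j$ *good* if
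$$\|D_j\|\le1\qquad\text{and}\qquad\operatorname{tr}(Y_j^\top Y_j)^{-1}\le\frac{32r}{\sigma_D^2d}.$$

We claim that $J$ is good with probability at least $3/4$. Condition on $\mathcal D$, $W$, $J$ and $(D_j)_{j\ne J}$, and suppose that $\|W\|^2\le T/r$. By (ii), we can write $D=D'+\sigma_DG/\sqrt2$, where $G$ is a standard Gaussian matrix independent of $D'$.

The trace of $(Y_J^\top Y_J)^{-1}$ is the sum of the inverse squared distances from each column of $Y_J$ to the span of the others. Given $D'$ and the other columns of $G$, each squared distance is $\sigma_D^2/2$ times a noncentral chi-square variable. This variable has at least $3d/4-r+1\ge d/2+2$ degrees of freedom, so its inverse has mean at most $2/d$. The trace therefore has mean at most $4r/(\sigma_D^2d)$. The claim follows from Markov's inequality and $\mathbb P(\Omega_0^c)\le1/8$.

Let $M$ be the number of good indices. Since $J$ is uniform given $\mathcal S_0$, the probability that $J$ is good and $M<M_0/4$ is at most $1/4$. Hence the event
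$$\Omega_1=\{J\text{ is good and }M\ge M_0/4\}$$
has probability at least $1/2$. Outside $\Omega_1$, offer only the zero action. Let $\mathcal S=(\mathcal S_0,\mathbf 1_{\Omega_1})$. On $\Omega_1$, we have $M\ge d/(32r)$, and $J$ is uniform on the good indices given $\mathcal S$.

Put $k=\lfloor r/2\rfloor+1$. For good $j$, at least $k$ eigenvalues of $(Y_j^\top Y_j)^{-1}$ are at most $64/(\sigma_D^2d)$. Let $O_j\in\mathbb R^{r\times k}$ hold corresponding orthonormal eigenvectors, and let $Z_j=Y_j(Y_j^\top Y_j)^{-1}O_j$. Then
$$\|Z_j\|\le\frac8{\sigma_D\sqrt d},\qquad Z_j^\top D_j=O_j^\top,\qquad Z_j^\top D_i=0\quad(i\ne j).$$
Let $\Sigma_{t,j}$ be the covariance of $O_j^\top w_t$ given $\mathcal S$ and $J=j$. By (i), $\Sigma_{t,j}\succeq(\sigma_w^2/2)I$. Define
$$s=\frac1{16}\min\Big\{\sigma_w\sigma_D\sqrt d,\ \sqrt{d/N}\Big\},\qquad U_{t,j}=\begin{pmatrix}0\\ sZ_j\Sigma_{t,j}^{-1/2}\end{pmatrix}.$$
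These matrices have norm at most one and satisfy both structural hypotheses of Lemma 4.1. The numerical hypotheses also hold, because $N_1^2\ge r^2d^3$ and
$$s^2\le\frac d{256N}\le\frac{Mk}{4N},\qquad s^4\le16^{-4}\,\frac{rd^3}{N_1^2T}\cdot\frac dN\le\frac M{2NT}.$$
We may therefore take
$$X=NTs\sqrt r=\frac1{16}\min\Big\{\frac{c_0rd^{3/2}N\sqrt T}{N_1},\ T\sqrt{drN}\Big\}.\qquad∎$$

**Remark:** Under Assumptions 2.1 and 2.2, Theorem 1 of [3] gives regret $\widetilde O(T\sqrt{drN}+d\sqrt{rNT})$ for adaptive action sets. Together with Theorems 3.5 and 4.2, this proves (1).

In the range of Theorem 4.2, regret at most $\lambda Tr\sqrt N$ with $\lambda<c\sqrt{d/r}$ forces $N_1\ge c\lambda^{-1}\sqrt{d^3N/T}$. Now suppose that $T\ge d^2/r$, and that $d/r$ and $N/(r^2T)$ exceed the logarithmic factors involved. By monotonicity of $\mathcal R^\star$, the shortest exploration phase that allows the oracle rate has length $\widetilde\Theta(\sqrt{d^3N/T})$. This length does not depend on the rank.

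## 5. Learning without an Exploration Phase

The length $\sqrt{d^3N/T}$ falls below one when $T>d^3N$. We show that exploration is then unnecessary. Under Assumption 2.2, the noise variance does not depend on the action. Squared residuals therefore reveal which actions are poorly predicted.

Let $\mathcal B$ be an $N^{-1/2}$-net of the basis matrices in operator norm, with $\log|\mathcal B|\le h=2dr\ell$. For $B\in\mathcal B$, let $f_{n,t}^B(x)$ be the ridge prediction of Lemma 3.3(b) with $\theta^0=0$, clipped to $[-1,1]$. Set
$$S'=r\ell+d\sqrt{hN/T},\qquad\gamma=\sqrt{rN/S'},\qquad\alpha=\min\Big\{\gamma,\sqrt{hT/(Nd^2)}\Big\}.$$
Our standing assumptions give $\gamma\le\sqrt N$ and $\alpha\le T/4$.

**Algorithm 2.** Keep two distributions $p_n$ and $q_n$ on $\mathcal B$, both initially uniform. In round $n$, do the following, where we suppress $n$ on quantities belonging to a task.

1. Let $f_t(x)$ be a median of $f_t^B(x)$ under $B\sim p_n$.
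2. Obtain $\pi_t^B$ from Lemma 3.4, using the predictions $f_t$ and the single feature map $(B^\top x,f_t(x))$, with weight one and $R_1=0$. Independently across tasks, play $x_t\sim\bar\pi_t=\sum_Bq_n(B)\pi_t^B$.
3. Let $\mathcal Q_t$ be the space of polynomials of degree at most two in $(x,f_t(x))$. Let $\lambda_t^B$ be the orthogonal projection of $\pi_t^B/\bar\pi_t$ onto $\mathcal Q_t$ in $L^2(\bar\pi_t)$. Compute
$$\xi_n(B)=\frac\alpha T\sum_t\big(\lambda_t^B(x_t)-1\big)\big(y_t-f_t(x_t)\big)^2,\qquad v_n(B)=\frac{256\alpha^2}{T^2}\sum_t\mathbb E_{\bar\pi_t}(\lambda_t^B)^2.$$
4. With $\psi_n(B)=\tanh\xi_n(B)+\min\{2,v_n(B)\}$, update
$$p_{n+1}(B)\propto p_n(B)\exp\Big(-\frac\alpha T\sum_t\big(y_t-f_t^B(x_t)\big)^2\Big),\qquad q_{n+1}(B)\propto q_n(B)e^{\psi_n(B)}.$$

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2 alone, Algorithm 2 satisfies*
$$\mathbb E\mathcal R=\widetilde O\big(Tr\sqrt N+(drNT)^{3/4}\big).$$
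*Conversely, $\mathcal R^\star(0)\ge c\min\{T\sqrt{drN},\,(dr)^{1/4}(NT)^{3/4}\}$.*

*Proof.* Choose $B^\circ\in\mathcal B$ with $\|B^\circ-B^\star\|\le N^{-1/2}$. Write $[z]_1=\min\{1,z\}$. Let $\mathbb E_n$ condition on the past and the current action sets. With $u_t=f_t-x^\top\theta_t^\star$ and $u_t^B=f_t^B-x^\top\theta_t^\star$, define
$$A_n=\frac1T\sum_t\mathbb E_{\bar\pi_t}u_t^2,\qquad G_n(B)=\frac1T\sum_t\mathbb E_{\pi_t^B}u_t^2,\qquad L_n(B)=\frac1T\sum_t\mathbb E_{\bar\pi_t}(u_t^B)^2.$$
Since $\|\theta_t^\star\|^2_{\Lambda_{B^\circ}}\le2$, Lemma 3.3(b) gives $\mathbb E\sum_nL_n(B^\circ)\le Cr\ell$.

**Prediction.** The update of $p_n$ is unchanged if its average squared loss is replaced by
$$\widetilde L_n(B)=\frac1T\sum_t\big(u_t^B(x_t)^2-2u_t^B(x_t)\eta_t\big).$$
This has conditional mean $L_n(B)$. Sub-Gaussianity and $\alpha\le T/4$ give the first inequality below. The second uses $|u_t^B|\le2$ and $e^{-z}\le1-z/2$ on $[0,1]$:
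$$\mathbb E_ne^{-\alpha\widetilde L_n(B)}\le\prod_t\mathbb E_{\bar\pi_t}e^{-\alpha(u_t^B)^2/(2T)}\le e^{-\alpha L_n(B)/4}\le1-\tfrac15[\alpha L_n(B)]_1 .$$
Telescoping the weights gives
$$\sum_n\log\sum_Bp_n(B)e^{-\alpha\widetilde L_n(B)}\ge-h-\alpha\sum_n\widetilde L_n(B^\circ).$$
Using $\log z\le z-1$, we obtain $\mathbb E\sum_n\sum_Bp_n(B)[\alpha L_n(B)]_1\le C(h+\alpha r\ell)$.

We also have $[\alpha A_n]_1\le4\sum_Bp_n(B)[\alpha L_n(B)]_1$. This is immediate if the set $\{B:\alpha L_n(B)>1\}$ has mass at least $1/4$. Otherwise, fix $t$ and $x$. By the median property, candidates outside that set with total mass at least $1/4$ satisfy $|u_t^B(x)|\ge|u_t(x)|$. Averaging over $x$ and $t$ proves the inequality. Therefore
$$\mathbb E\sum_n[\alpha A_n]_1\le C(h+\alpha r\ell).\tag7$$

**Exploration.** By Assumption 2.2, the expected squared residual at $x$ is $u_t(x)^2+\mathbb E\eta_t^2$. This function belongs to $\mathcal Q_t$. Hence
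$$\mathbb E_n\xi_n(B)=\alpha(G_n(B)-A_n).$$
The residual has fourth moment at most $256$, and $\mathbb E_{\bar\pi_t}\lambda_t^B=1$. Thus $\xi_n(B)$ has conditional variance at most $v_n(B)$.

For an orthonormal basis $(\varphi_i)$ of $\mathcal Q_t$ in $L^2(\bar\pi_t)$,
$$\mathbb E_{\bar\pi_t}(\lambda_t^B)^2=\sum_i(\mathbb E_{\pi_t^B}\varphi_i)^2\le\sum_i\mathbb E_{\pi_t^B}\varphi_i^2.$$
The $q_n$-average of the right side is the number of basis functions, which is at most $Cd^2$. So $\sum_Bq_n(B)v_n(B)\le C\alpha^2d^2/T$.

We have $|\tanh''|\le1$, and $e^{\tanh}$ has a bounded second derivative. Taylor expansion about the mean of $\xi_n(B)$ gives
$$\mathbb E_n\psi_n(B)\ge\tanh\big(\alpha G_n(B)-\alpha A_n\big)\ge\tfrac34[\alpha G_n(B)]_1-2[\alpha A_n]_1,$$
$$\mathbb E_ne^{\psi_n(B)}\le e^{\tanh(\alpha G_n(B))}+Cv_n(B)\le1+2[\alpha G_n(B)]_1+Cv_n(B).$$
By concavity, $\sum_Bq_n(B)[\alpha G_n(B)]_1\le[\alpha A_n]_1$. Telescoping the weights gives $\sum_n\psi_n(B^\circ)\le h+\sum_n\log\sum_Bq_n(B)e^{\psi_n(B)}$. Taking expectations and using (7),
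$$\mathbb E\sum_n[\alpha G_n(B^\circ)]_1\le C\big(h+\alpha r\ell+N\alpha^2d^2/T\big).\tag8$$

**Regret.** The function $\tilde u=f_t-x^\top P_{B^\circ}\theta_t^\star$ is linear in the features that define $\pi_t^{B^\circ}$. Thus $\tilde u(x)^2\le\omega(x)\,\mathbb E_{\pi_t^{B^\circ}}\tilde u^2$, where $\omega$ is the function in Lemma 3.4 for this distribution. Also, $|\tilde u-u_t|\le N^{-1/2}\le1/\gamma$. Lemma 3.4 with $k=r+1$ gives
$$-u_t(x^\star)-g(x^\star)\le Cr/\gamma+\gamma\,\mathbb E_{\pi_t^{B^\circ}}u_t^2,\qquad\mathbb E_{\bar\pi_t}g\le(r+1)/\gamma.$$
Moreover, $\mathbb E_{\bar\pi_t}u_t\le1/\gamma+\gamma\,\mathbb E_{\bar\pi_t}u_t^2$. By (2), the conditional expected regret of round $n$, averaged over tasks, is at most $Cr/\gamma+\gamma G_n(B^\circ)+\gamma A_n$. It is also at most $2$. Since $[\gamma z]_1\le(\gamma/\alpha)[\alpha z]_1$, equations (7) and (8) yield
$$\frac{\mathbb E\mathcal R}T\le C\Big(\frac{rN}\gamma+\gamma\Big(\frac h\alpha+r\ell+\frac{N\alpha d^2}T\Big)\Big)\le C\big(\sqrt{rNS'}+h\big).$$
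This proves the upper bound.

**Converse.** Let $M=\lfloor d/r\rfloor-1$, and let $E_1,\dots,E_M$ embed $\mathbb R^r$ into disjoint coordinate blocks of $\mathbb R^{d-r}$. In the prior of Theorem 4.2, replace $D$ by $E_J$ with $J$ uniform, and take
$$\sigma_w^2=s^2=\tfrac{c_0}8\min\Big\{d/N,\ \sqrt{d/(rNT)}\Big\}.$$
The bound on $\sigma_w$ in (6) holds because $N\ge d^2$, and $\|D\|=1$. Lemma 4.1 applies with $k=r$ and $U_{t,j}z=(0,E_jz)$. Restricting to $\Omega_0$ as before gives $\mathcal R^\star(0)\ge cNTs\sqrt r$, which is the stated bound. ∎

**Remark:** Without exploration, the oracle rate is attainable when $T\ge d^3N/r$. For $r\ll d$, it requires $T\gtrsim dN/r^3$ up to logarithmic factors. The number of tasks must therefore be linear in the horizon, although the two bounds leave a gap in $d$ and $r$. Under independent noise, Theorem 5.1 improves on [3] once $T\gg drN$. Algorithm 2 takes exponential time, and its proof does not cover noise whose variance depends on the action.

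## 6. Conclusion

We determined how the minimax regret of multi-task linear bandits with adaptive action sets depends on the length of an initial random exploration phase. For $T\ge d^2/r$, the condition $(1+N_1)^2T\ge d^3N$ suffices for the oracle rate. For small rank and long horizons it is also necessary, up to logarithmic factors. Exploration thus needs to grow only as the square root of $N/T$. The sharp dependence on $d$ and $r$ for $N_1<rd^{3/2}\log(eT)$ remains open.

## References

[1] J. Lin and S. Moothedath, "RepUCB: Representation learning-based UCB for heterogeneous multi-task linear bandits," arXiv:2604.00531, 2026.

[2] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

[3] J. Hu, X. Chen, C. Jin, L. Li, and L. Wang, "Near-optimal representation learning for linear bandits and linear RL," ICML, 2021.

[4] J. Yang, W. Hu, J. D. Lee, and S. S. Du, "Impact of representation learning in linear bandits," ICLR, 2021.

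[5] J. Yang, Q. Lei, J. D. Lee, and S. S. Du, "Nearly minimax algorithms for linear bandits with shared representation," arXiv:2203.15664, 2022.

[6] L. Cella, K. Lounici, G. Pacreau, and M. Pontil, "Multi-task representation learning with stochastic linear bandits," AISTATS, 2023.

[7] J. Lin, S. Moothedath, and N. Vaswani, "Fast and sample efficient multi-task representation learning in stochastic contextual bandits," ICML, 2024.

[8] T. Duong, Z. Wang, and C. Zhang, "Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity," arXiv:2612.02637, 2026.

[9] K.-S. Jun, R. Willett, S. Wright, and R. Nowak, "Bilinear bandits with low-rank structure," ICML, 2019.

[10] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert, "Adapting to misspecification in contextual bandits," NeurIPS, 2020.

[11] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh, "Meta-learning for mixed linear regression," ICML, 2020.

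[12] A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis, "Semiparametric contextual bandits," ICML, 2018.

[13] J. Schmidhuber, "A possibility for implementing curiosity and boredom in model-building neural controllers," Simulation of Adaptive Behavior, 1991.

[14] A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. E. Schapire, "Contextual bandit algorithms with supervised learning guarantees," AISTATS, 2011.

[15] R. Y. Chen, A. Gittens, and J. A. Tropp, "The masked sample covariance estimator: An analysis using matrix concentration inequalities," Information and Inference, 2012.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," Foundations of Computational Mathematics, 2012.
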